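# A Short Proof That Stable Minima of SGD Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Su (2023) showed that the trace, Frobenius norm and spectral norm of the Fisher matrix of a two-layer ReLU network are each equivalent to a weighted norm of the parameters. They deduced that linearly stable minima of SGD and GD generalize. We give short, self-contained proofs of both results. The main step is to average the activation patterns of the neurons, which bounds the tangent kernel from below by one matrix of rank at most $d$, the input dimension. This treats all three norms at once and requires no concentration of kernels. It also lowers the sample size to the optimal order $d+\log(1/\delta)$, whereas the original spectral and risk bounds need at least order $d^2$ samples. In the risk bound, $\log^3 n$ improves to $\log^2 n$.

## 1 Introduction

An over-parameterized network has many global minima, and only some are dynamically stable for a given optimizer. With learning rate $\eta$, stability for gradient descent (GD) bounds the largest eigenvalue of the Hessian by $2/\eta$. Stability for stochastic gradient descent (SGD) bounds the whole trace by $2/\eta$.

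The main result of Wu and Su (2023) converts these conditions into guarantees for two-layer ReLU networks. Their Theorem 4.1 identifies each measure of sharpness with a parameter norm, and their Theorem 4.3 derives a risk bound that does not depend on the width.

The proof of the first theorem takes twelve lemmas and three propositions. It expands population kernels in Hermite polynomials and shows that the empirical kernels converge to them uniformly, smoothing the discontinuous derivative of ReLU along the way. It then estimates the three norms separately. The second theorem also invokes the fast-rate theorem of Srebro et al. (2010), which rests on local Rademacher complexities. This raises two questions:

- Which properties of the sample does the equivalence need?
- Is there one argument behind all three norms?

**Our contributions.**

- The equivalence follows by linear algebra from two facts: the data matrix has bounded norm, and every unit neuron has mean output bounded below. Both concern Lipschitz functions of one direction, so a single net of constant mesh proves them. The argument covers every Schatten norm (Theorem 4.1).
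- We derive the risk bound without the fast-rate theorem, by adapting a counting argument of Høgsgaard (2026) to the square loss (Theorem 4.3).

Beyond elementary inequalities, these proofs use only the three textbook facts stated in Appendix A. Theorem 4.1 uses only the first, which bounds the size of a net of the sphere.

### 1.1 Related works

**Stability and flat minima.** The trace condition appears for least squares in Défossez and Bach (2015). Mulayoff et al. (2021) and Nacson et al. (2023) bound weighted function norms by the top Hessian eigenvalue. Liang et al. (2025) exhibit a curse of dimensionality for stable minima of networks with biases, and Vardhan et al. (2026) study the flattest interpolators of multi-index models. These settings differ from the present one. We know of no proof of the Wu–Su equivalence other than the original.

**Tangent kernels.** Splitting the tangent kernel by layers is standard. Murray et al. (2023) compare its trace and top eigenvalue at random initialization, whereas we need bounds at every parameter. Testing the kernel on a constant vector is a device of Mulayoff et al. (2021) that Wu and Su also use. Wu and Su also bound the Frobenius norm of individual $d\times d$ blocks by their trace. We apply that comparison once, after averaging. Our net argument is the usual one for singular values (Vershynin, 2018, Chapter 4).

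**Fast rates.** Høgsgaard (2026) proves a margin bound for voting classifiers using a ghost sample made entirely of errors, a Rademacher bound on shattered sets, and Sauer's lemma. Hanneke and Kontorovich (2026) use such a ghost sample to bound moments of the error of support vector machines. The first two steps of Lemma C.2 follow these arguments. We add an integration over error levels.

**Notation.** Let $[k]=\{1,\dots,k\}$, and let $\|\cdot\|$ be the Euclidean norm. The Schatten norm $\|A\|_{S_p}$ is the $\ell_p$ norm of the singular values of $A$. For $A\succeq0$, the choices $p=1,2,\infty$ give $\operatorname{tr}A$, $\|A\|_F$ and $\|A\|_2$. The symbols $\lesssim,\gtrsim,\sim$ hide absolute constants.

## 2 Preliminaries

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are i.i.d. with law $\rho$, and the labels are $f^*(x_i)$. As in Wu and Su (2023), a *global minimum* is a parameter $\theta$ with zero training loss, so $f(x_i;\theta)=f^*(x_i)$ for all $i$. Write
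$$
\mathcal R(\theta)=\tfrac12\mathbb E_{x\sim\rho}\big(f(x;\theta)-f^*(x)\big)^2,\qquad g_i=\nabla_\theta f(x_i;\theta),\qquad G(\theta)=\frac1n\sum_i g_ig_i^T .
$$
The Fisher matrix $G$ is the Hessian of the training loss at a smooth global minimum. It has the same nonzero eigenvalues as the tangent kernel $K=\frac1n(g_i^Tg_l)_{i,l\in[n]}$.

Throughout, $X\in\mathbb R^{n\times d}$ has rows $x_i^T/\sqrt n$, and $v=(1,\dots,1)^T/\sqrt n\in\mathbb R^n$.

## 3 The dynamical stability of SGD

Near a global minimum, SGD with batch size one linearizes to $z_{t+1}=(I-\eta g_{i_t}g_{i_t}^T)z_t$, with $i_t$ independent and uniform on $[n]$. GD linearizes to $z_{t+1}=(I-\eta G)z_t$.

**Definition 3.1** (Linear stability). The minimum is *linearly stable* if $\|\mathbb E z_tz_t^T\|_F\le\|\mathbb E z_0z_0^T\|_F$ for all $t$ and all laws of $z_0$.

**Proposition 3.2.** *Linear stability implies $\operatorname{tr}G\le2/\eta$ for SGD, and $\|G\|_2\le2/\eta$ for GD.*

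Both bounds are known. Appendix B obtains them from a single step of the dynamics.

## 4 Two-layer ReLU networks

Let $\rho=\mathrm{Unif}(\sqrt d\,\mathbb S^{d-1})$ and $f(x;\theta)=\sum_{j=1}^m a_j\sigma(w_j^Tx)$, where $\sigma(t)=\max(t,0)$. Fix any value $\sigma'(0)\in[0,1]$. Following Wu and Su, put
$$
\|\theta\|_{2,q}=\sum_j\big(\|w_j\|^2+qa_j^2\big).
$$

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $n\ge140(d+\log(1/\delta))$. With probability at least $1-\delta$, for every width $m$, every $\theta$ with all $w_j\neq0$, and every $p\in[1,\infty]$,*
$$
\|G(\theta)\|_{S_p}\sim\|\theta\|_{2,d^{1/p}}.
$$
*In particular, $\operatorname{tr}G(\theta)\sim\|\theta\|_{2,d}$, $\ \|G(\theta)\|_F\sim\|\theta\|_{2,\sqrt d}$ and $\|G(\theta)\|_2\sim\|\theta\|_{2,1}$.*

**Proof idea.** Each neuron adds to $K$ a rank-one matrix of norm $O(\|w_j\|^2)$ and a matrix of rank at most $d$ and spectral norm $O(a_j^2)$. The triangle inequality then gives the upper bound. For the lower bound, the vector $v$ detects all the rank-one terms together. By convexity, the sum of the other terms dominates one matrix of rank at most $d$ and trace of order $d\sum_ja_j^2$. The complete proof is in Appendix C.1.

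**Remark 4.2.** Wu and Su set $N=\inf\{n:d\log(n/\delta)\le n\}$. They assume $n\gtrsim N$ for the trace and Frobenius norm, and $n\gtrsim dN$ for the spectral norm. Since $N\ge d\log(2/\delta)\gtrsim d+\log(1/\delta)$, Theorem 4.1 contains all three statements. Here the infimum must be read over $n\ge2$. Otherwise it equals $1$ for $\delta$ near $1$, and the following example rules out a constant sample size.

If $n\le d$, then almost surely some $w$ has $w^Tx_i<0$ for all $i$, and this neuron alone gives $G=0$. For any $n$, a fixed $w\ne0$ has this property with probability $2^{-n}$. So the order $d+\log(1/\delta)$ is optimal.

The condition $w_j\ne0$ is necessary when $\sigma'(0)=0$, because $G$ does not depend on $a_j$ if $w_j=0$. Under the conventions $\sigma'(0)=\frac12$ or $1$, the proof covers all $\theta$.

The path norm $\|\theta\|_{\mathcal P}=\sum_j|a_j|\|w_j\|$ satisfies
$$
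2\sqrt q\,\|\theta\|_{\mathcal P}\le\|\theta\|_{2,q}\tag{1}
$$
by the AM–GM inequality. Stability therefore bounds the path norm, which leads to the risk bound.

**Theorem 4.3.** *Suppose $|f^*|\le1$, $\eta>0$, $\delta\in(0,1)$ and $n\gtrsim d+\log(1/\delta)$. Let $B=\log^2n+\log(1/\delta)$. With probability at least $1-\delta$, all linearly stable global minima of SGD and of GD satisfy, respectively,*
$$
\mathcal R(\hat\theta_{\rm sgd})\lesssim\frac{B}{\eta^2n}+\frac{\log(e/\delta)}n,\qquad
\mathcal R(\hat\theta_{\rm gd})\lesssim\frac{Bd}{\eta^2n}+\frac{\log(e/\delta)}n .
$$
*In particular, for $\eta\lesssim1$ the bounds are $B/(\eta^2n)$ and $Bd/(\eta^2n)$.*

The proof is in Appendix C.2.

**Comparison with existing works.** Wu and Su state the last two bounds with $\log^3n$ in place of $\log^2n$, for $n\gtrsim dN$. The condition $\eta\lesssim1$ is implicit in their proof, which assumes that the bound on the path norm is at least $1$.

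For unrestricted $\eta$, the additive term cannot be removed. Let $d\ge2$, and let $f^*$ be the indicator of a cap of measure $\mu=\log(1/\delta)/(4n)$. All labels vanish with probability $(1-\mu)^n\ge\sqrt\delta>\delta$. In that case $\theta=0$ is a global minimum, is stable for every $\eta$, and has risk $\log(1/\delta)/(8n)$.

## 5 Diagonal linear networks

The same tools handle the second model of Wu and Su, $f(x;\theta)=\langle a\odot b,x\rangle$. This section is not needed for Section 4. Put $\alpha=a\odot a+b\odot b$ and $\Delta=X^TX-I$.

**Theorem 5.1.**

*(i) With $r=\|\Delta\|_2$ and $\varepsilon=\max_{j,k}|\Delta_{jk}|$, every $\theta$ satisfies*
$$
\big|\|G\|_2-\|\alpha\|_\infty\big|\le r\|\alpha\|_\infty,\qquad
\big|\operatorname{tr}G-\|\alpha\|_1\big|\le\varepsilon\|\alpha\|_1,
$$
$$
(1-\varepsilon)\|\alpha\|_2\le\|G\|_F\le\|\alpha\|_2+\varepsilon\|\alpha\|_1 .
$$

*(ii) Let $\rho=\mathrm{Unif}([-1,1]^d)$, $f^*(x)=\beta_*^Tx$ and $n\gtrsim\log(2d/\delta)$. With probability at least $1-\delta$, every linearly stable global minimum of SGD satisfies $\|a\odot b\|_1\le6/\eta$ and*
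$$
\mathcal R(\theta)\lesssim\frac{\log^2(n)\log(2d)}{\eta^2n}+\frac{(\|\beta_*\|_1+1/\eta)^2\log(e/\delta)}n .
$$

The proof is in Appendix D. Inserting the usual sub-Gaussian covariance estimates for $r$ and $\varepsilon$ into (i) gives the Wu–Su sharpness bounds, up to absolute constants in the error terms.

## 6 Conclusion

The equivalence between sharpness and parameter norms does not require the empirical kernel to be close to its mean. A bounded data matrix and a lower bound on mean activations suffice. The weights $d$, $\sqrt d$ and $1$ then have a common origin: they are the Schatten norms of a projection of rank $d$. We have not determined whether the factor $\log^2n$ in the risk bound is needed.

---

# Appendix

## A Technical background

Below, $\xi_1,\xi_2,\dots$ are independent uniform signs.

**Nets** (Vershynin, 2018, Corollary 4.2.13). The sphere $\mathbb S^{d-1}$ contains an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points.

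**Contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For a bounded set $T\subset\mathbb R^k$ and $1$-Lipschitz functions $\phi_i$,
$$
\mathbb E\sup_{t\in T}\sum_i\xi_i\phi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\xi_it_i .
$$

**Sauer's lemma** (ibid., Lemma 6.10). A family $\mathcal A$ of subsets of $[L]$ *shatters* $J$ if every subset of $J$ has the form $I\cap J$ with $I\in\mathcal A$. If all shattered sets have size at most $V$, then $|\mathcal A|\le\sum_{i\le V}\binom Li\le(L+1)^V$.

Our function classes are Borel-parameterized, so all suprema are measurable for the completed probability measure.

## B Missing proofs in Section 3

**Proof of Proposition 3.2.** For SGD, take $\mathbb Ez_0z_0^T=I$ and let $Q=\mathbb Ez_1z_1^T=\frac1n\sum_i(I-\eta g_ig_i^T)^2$. Cauchy–Schwarz and stability give $\operatorname{tr}Q\le\|I\|_F\|Q\|_F\le\operatorname{tr}I$. Hence
$$
0\ge\operatorname{tr}(Q-I)=-2\eta\operatorname{tr}G+\frac{\eta^2}n\sum_i\|g_i\|^4\ge-2\eta\operatorname{tr}G+\eta^2(\operatorname{tr}G)^2 ,
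$$
so $\operatorname{tr}G\le2/\eta$. For GD, taking $z_0$ to be a top eigenvector of $G$ gives $|1-\eta\|G\|_2|\le1$. ∎

## C Missing proofs in Section 4

### C.1 Proof of Theorem 4.1

We apply $\sigma$ to vectors entrywise, so $v^T\sigma(Xu)=\frac1n\sum_i\sigma(u^Tx_i)$. Randomness enters only through the next lemma.

**Lemma C.1.** *If $n\ge140(d+\log(1/\delta))$, then with probability at least $1-\delta$,*
$$
\|X\|_2\le3\qquad\text{and}\qquad v^T\sigma(Xu)\ge\tfrac1{20}\quad\text{for all }u\in\mathbb S^{d-1}.\tag{2}
$$

*Proof.* Fix a unit vector $u$ and let $Z=u^Tx$ with $x\sim\rho$. A standard Gaussian vector can be written as $rx$, where $r\ge0$ is independent of $x$ and $\mathbb Er^2=1$. Thus $rZ$ is standard normal. By Jensen's inequality and homogeneity,
$$
\mathbb Ee^{Z^2/4}\le\mathbb Ee^{r^2Z^2/4}=\sqrt2,\qquad
\mathbb E\sigma(Z)=\frac1{\sqrt{2\pi}\,\mathbb Er}\ge0.39,\qquad
\mathbb E\sigma(Z)^2=\tfrac12 .
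$$
Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get $\mathbb Ee^{-\sigma(Z)}\le0.86\le e^{-0.14}$. Markov's inequality and independence now give
$$
\mathbb P\big(\|Xu\|>2\big)\le(\sqrt2/e)^n\le e^{-n/25},\qquad
\mathbb P\big(v^T\sigma(Xu)<\tfrac1{10}\big)\le e^{0.1n-0.14n}=e^{-n/25}.
$$

Take a $\frac1{60}$-net with at most $121^d$ points. Except with probability $2\cdot121^de^{-n/25}\le\delta$, neither event occurs at any point of the net. Then $\|X\|_2\le2+\|X\|_2/60$, so $\|X\|_2\le3$. The map $u\mapsto v^T\sigma(Xu)$ is therefore $3$-Lipschitz, and is at least $\frac1{10}-\frac3{60}=\frac1{20}$ on the whole sphere. ∎

**Proof of Theorem 4.1.** Assume (2). Let $s_j=\sigma(Xw_j)$ and $D_j=\operatorname{diag}\big(\sigma'(w_j^Tx_i)\big)_{i\in[n]}$. Since $\partial_{a_j}f=\sigma(w_j^Tx)$ and $\nabla_{w_j}f=a_j\sigma'(w_j^Tx)x$,
$$
K=\sum_js_js_j^T+\sum_ja_j^2\,D_jXX^TD_j,\qquad\|G\|_{S_p}=\|K\|_{S_p}.\tag{3}
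$$
Put $W=\sum_j\|w_j\|^2$ and $A=\sum_ja_j^2$. We must show that $\|K\|_{S_p}\sim W+d^{1/p}A$.

*Upper bound.* We have $\|s_j\|\le3\|w_j\|$. The matrix $D_jXX^TD_j$ has rank at most $d$ and spectral norm at most $9$. The triangle inequality in (3) gives
$$
\|K\|_{S_p}\le9\,(W+d^{1/p}A).
$$

*Lower bound.* Testing (3) on the unit vector $v$ gives
$$
\|K\|_{S_p}\ge v^TKv\ge\sum_j(v^Ts_j)^2\ge W/400.\tag{4}
$$

Next, every neuron is active on a constant fraction of the sample. Indeed, $s_j=D_js_j$, so
$$
\|w_j\|/20\le v^Ts_j=(D_jv)^Ts_j\le3\|w_j\|\,\|D_jv\| .
$$
Hence $v^TD_jv\ge\|D_jv\|^2\ge60^{-2}$. (If $w_j=0$ and $\sigma'(0)\in\{\frac12,1\}$, this last bound holds trivially.)

By (4) we may assume $A>0$. Define the averaged activation pattern $D=A^{-1}\sum_ja_j^2D_j$, which also satisfies $v^TDv\ge60^{-2}$. The variance identity
$$
\sum_ja_j^2D_jXX^TD_j=A\,DXX^TD+\sum_ja_j^2(D_j-D)XX^T(D_j-D)
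$$
shows that $K\succeq A\,DXX^TD$. The matrix $DXX^TD$ has rank at most $d$. Since $D$ is diagonal and each diagonal entry of $XX^T$ equals $d/n$,
$$
\operatorname{tr}(DXX^TD)=d\,\|Dv\|^2\ge d\,(v^TDv)^2\ge60^{-4}d .
$$
Monotonicity of eigenvalues, followed by Hölder's inequality over at most $d$ nonzero eigenvalues, gives
$$
\|K\|_{S_p}\ge A\,\|DXX^TD\|_{S_p}\ge A\,d^{1/p-1}\operatorname{tr}(DXX^TD)\ge60^{-4}d^{1/p}A.\tag{5}
$$
Averaging (4) and (5) completes the proof. ∎

### C.2 Proof of Theorem 4.3

**Lemma C.2.** *Let $n\ge2$. Let $\mathcal F$ be a class of functions on the support of $\rho$ such that $|f-f^*|\le M$ for all $f\in\mathcal F$, and*
$$
\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^k\xi_if(z_i)\le R\sqrt k\qquad\text{for all }k\text{ and all }z_1,\dots,z_k.\tag{6}
$$
*With probability at least $1-\delta$, every $f\in\mathcal F$ that agrees with $f^*$ on the sample satisfies*
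$$
\tfrac12\mathbb E_\rho(f-f^*)^2\lesssim\frac{R^2\log^2n+M^2\log(e/\delta)}n .
$$

*Proof.* Let $\mathcal H=\{|f-f^*|:f\in\mathcal F\}$. For $t>0$ put
$$
U_t=\sup\{\rho(h>t):h\in\mathcal H,\ h(x_1)=\dots=h(x_n)=0\},
$$
with $\sup\emptyset=0$. Steps 1 and 2 follow Høgsgaard (2026), in the moment form used by Hanneke and Kontorovich (2026).

*Step 1: counting.* Draw $k$ further independent points $x_{n+1},\dots,x_{n+k}$ from $\rho$. Let $\mathcal A$ consist of the sets $I\subset[n+k]$ for which some $h\in\mathcal H$ has $h(x_i)>t$ for $i\in I$ and $h(x_i)=0$ for $i\notin I$.

Suppose $\mathcal A$ shatters $J$. For each choice of signs, some $h\in\mathcal H$ then has
$$
\sum_{i\in J}\xi_ih(x_i)\ge t\,\#\{i\in J:\xi_i=1\}.
$$
Average over the signs, and apply contraction with $\phi_i(s)=|s-f^*(x_i)|$. By (6), $t|J|/2\le R\sqrt{|J|}$. Thus $|J|\le V:=4R^2/t^2$, and Sauer's lemma gives $|\mathcal A|\le(n+k+1)^V$.

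*Step 2: moments.* Given $x_1,\dots,x_n$, the set $\{n+1,\dots,n+k\}$ belongs to $\mathcal A$ with probability at least $U_t^k$. Unconditionally, all $k$-element sets are equally likely to belong to $\mathcal A$, by exchangeability. So for $k\le n$,
$$
\mathbb EU_t^k\le\frac{(n+k+1)^V}{\binom{n+k}k}\le(3n)^V\Big(\frac kn\Big)^k .
$$
The final bound also holds for $k>n$, since $U_t\le1$. Choose $q=\log(e/\delta)\ge1$ and $k=\lceil q+V\log(3n)\rceil$. Then
$$
\|U_t\|_{L^q}\le\|U_t\|_{L^k}\le\frac{ek}n\lesssim\frac1n\Big(q+\frac{R^2\log n}{t^2}\Big).\tag{7}
$$

*Step 3: integration.* Every $h\in\mathcal H$ that vanishes on the sample satisfies
$$
\tfrac12\mathbb E_\rho h^2=\int_0^Mt\,\rho(h>t)\,dt\le\frac{M^2}{2n}+\int_{M/\sqrt n}^Mt\,U_t\,dt=:Y .
$$
By Minkowski's inequality and (7), $\|Y\|_{L^q}\lesssim(M^2q+R^2\log^2n)/n$. By Markov's inequality, $\mathbb P(Y>e\|Y\|_{L^q})\le e^{-q}\le\delta$. ∎

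**Proof of Theorem 4.3.** Work on the event of Theorem 4.1 with $\delta/3$ in place of $\delta$. Deleting neurons with $w_j=0$ preserves $f$ and the path norm. It replaces $G$ by a principal submatrix, so the bounds of Proposition 3.2 persist. Theorem 4.1 and (1) then give $\|\hat\theta\|_{\mathcal P}\le\gamma$ at every stable minimum, where
$$
\gamma=\frac C{\eta\sqrt d}\ \text{ for SGD},\qquad\gamma=\frac C\eta\ \text{ for GD},
$$
and $C$ is an absolute constant.

Let $\mathcal F$ be the class of networks of any width with path norm at most $\gamma$. We check (6) by the standard computation (cf. Neyshabur et al., 2015). For $\|z_i\|=\sqrt d$,
$$
\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^k\xi_if(z_i)
\le\gamma\,\mathbb E\sup_{\|u\|\le1}\Big|\sum_i\xi_i\sigma(u^Tz_i)\Big|
\le2\gamma\,\mathbb E\Big\|\sum_i\xi_iz_i\Big\|
\le2\gamma\sqrt{dk}.
$$
In the middle step, removing the absolute value costs a factor $2$, because $u=0$ is allowed and the signs are symmetric. Contraction then removes $\sigma$.

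Also $|f|\le\gamma\sqrt d$ on the sphere. So Lemma C.2 applies with $R=2\gamma\sqrt d$, $M=R+1$ and failure probability $\delta/3$, and gives
$$
\mathcal R(\hat\theta)\lesssim\frac{R^2B+\log(e/\delta)}n .
$$
Here $R^2\sim1/\eta^2$ for SGD and $R^2\sim d/\eta^2$ for GD. A union bound over the three events completes the proof. ∎

## D Missing proofs in Section 5

**Proof of Theorem 5.1.** (i) Let $\Lambda=\operatorname{diag}(\alpha)$. Since $g_i=(b\odot x_i,a\odot x_i)$, we have $K=X\Lambda X^T$. Thus $G$ has the same nonzero eigenvalues as
$$
\Lambda^{1/2}X^TX\Lambda^{1/2}=\Lambda+E,\qquad E=\Lambda^{1/2}\Delta\Lambda^{1/2}.
$$
We have $\|E\|_2\le r\|\alpha\|_\infty$ and $|E_{jk}|\le\varepsilon\sqrt{\alpha_j\alpha_k}$. Hence $|\operatorname{tr}E|$ and $\|E\|_F$ are at most $\varepsilon\|\alpha\|_1$, and $(\Lambda+E)_{jj}\ge(1-\varepsilon)\alpha_j$. All the inequalities follow.

(ii) Each $(X^TX)_{jj}$ is an average of $n$ independent variables in $[0,1]$ with mean $1/3$. By Hoeffding's inequality, all these entries are at least $1/6$, except with probability $de^{-n/18}\le\delta/2$. Then
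$$
2/\eta\ge\operatorname{tr}G\ge\|\alpha\|_1/6\ge\|a\odot b\|_1/3 .
$$
On $[-1,1]^d$, the class $\{x\mapsto\beta^Tx:\|\beta\|_1\le6/\eta\}$ satisfies (6) with $R=(6/\eta)\sqrt{2\log(2d)}$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.11). Apply Lemma C.2 with $M=\|\beta_*\|_1+6/\eta$ and failure probability $\delta/2$. ∎
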